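\documentclass[aip,cha,12pt,amsmath,amssymb,author-year]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Wo}{W_{\text{out}}}
\newcommand{\Wr}{W_{\text{res}}}
\newcommand{\Wi}{W_{\text{in}}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\lap}{lap}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Existence of Periodic Orbits and a Sharp Period Horizon in Autonomous Echo State Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

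\begin{abstract}
An echo state network that predicts one step of a map $f$ with error $\eps$ becomes a dynamical system when its output is used as its input. Abbajee, Anderson, Bhamjee and Visaya bounded the residual of its $n$-cycles under $f^n$ by a multiple of $L^n\eps$, where $L>1$ is the Lipschitz constant, and left open whether true periodic orbits give rise to cycles of the network. We show that this converse fails under their hypotheses. It holds for nondegenerate orbits, in any dimension, once the one-step bound also covers periodic $\eps$-pseudo-orbits. Under that condition, for every analytic interval map of positive entropy $h$, almost all orbits of period $n$ are reproduced with an error that is polynomial in $n$ instead of exponential. For almost every mixing logistic map, with Lyapunov exponent $\lambda$, the error factor is $n^{\lambda/(2h)+o(1)}$, and the period up to which almost all orbits are guaranteed to be reproduced within $\sqrt\eps$ is exactly $\eps^{-h/\lambda+o(1)}$. At any fixed tolerance, for almost every logistic map, one sufficiently accurate network reproduces all periodic orbits of all periods. For almost every chaotic parameter, sparse random reservoirs trained by ridge regression on a single orbit achieve this with high probability.
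\end{abstract}

\maketitle

\begin{quotation}
A neural network that has learned to forecast a chaotic system often contains copies of that system's unstable periodic orbits. Forecast errors grow exponentially, so one might expect only short orbits to be copied. We prove that for chaotic maps of an interval, copying extends to orbits exponentially longer than the time over which a forecast is useful. For the logistic map we find the length at which the guarantee ends. It is determined by the ratio of two familiar measures of chaos, the topological entropy and the Lyapunov exponent.
\end{quotation}

\section{Introduction}
\label{sec:intro}
In reservoir computing, a time series drives a fixed recurrent network and a linear readout is fitted to predict the next value \citep{jaeger2004}. With the loop closed, such networks are observed to recover the Lyapunov exponents and the unstable periodic orbits of the system that produced the data \citep{pathak2017,kobayashi2021}. The mechanism has been studied by \citet{hara2024} and by \citet{hart2020}, who proved that a suitable readout gives dynamics conjugate to a structurally stable target. Structural stability, however, fails for logistic maps with a chaotic attractor.

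\citet{abbajee2026} obtained bounds that require only a Lipschitz constant $L$ for the target $f$. Let $G$ be the autonomous reservoir map, let $\eps$ bound the one-step errors, and put $B_L(n)=\sum_{j<n}L^j$. Their periodic-point theorem says that a forecast started at a true point of period $n$ returns within $B_L(n)\eps$ of it, and that the output of a fixed point of $G^n$ has residual at most $B_L(n)\eps$ under $f^n$. For $L>1$ these bounds carry information up to periods of about $\ln(1/\eps)/\ln L$. They do not produce a periodic orbit of $G$. That converse was observed numerically, for periods up to four in the case of the logistic map, and its proof was posed as an open problem.

Three questions follow. Under what hypothesis does the converse hold? Can the exponential factor be avoided when $f$ is not hyperbolic? Up to which period are the orbits of $f$ present in the reservoir?

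We answer the first question in every dimension and the other two in dimension one. Accuracy along $n$ autonomous steps does not imply the converse (Proposition \ref{prop:counter}). Accuracy on periodic pseudo-orbits, which we call faithfulness, does, with an error governed by a condition number $\Gamma$ of the orbit (Theorem \ref{thm:converse}). Our main results bound this number. For every analytic interval map of positive entropy $h$, almost all orbits of period $n$ satisfy $\Gamma\le n^A$ for a constant $A$ (Theorem \ref{thm:poly}); for the logistic map tested by \citet{abbajee2026} one can take $A=3$. For almost every mixing logistic map the exact exponent is $\lambda/(2h)$, which gives the sharp period horizon $\eps^{-h/\lambda}$ (Theorem \ref{thm:horizon}). At a fixed tolerance, the converse holds for all orbits and all periods at once (Theorem \ref{thm:all}), and it holds for reservoirs trained on a single noise-free orbit (Corollary \ref{cor:trained}).

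Several ideas come from earlier work. The condition number is that of periodic shadowing \citep{coomes1997}. The fixed-point argument of Theorem \ref{thm:converse} adapts that of inverse shadowing \citep{alnayef1996,pilyugin2002}, whose periodic version was related to hyperbolicity by \citet{osipov2011}. Horseshoes give periodic orbits that persist under perturbation \citep{misiurewicz1980}, but they control only an exponential growth rate, and not the proportion of orbits that persist. The ratio $h/\lambda$ was identified by \citet{dobbs2019} as the H\"older exponent of the entropy in the quadratic family, and their result is the closest to Theorem \ref{thm:horizon}. The proof of Theorem \ref{thm:all} uses the returns of the turning point that \citet{coven1988} used to prove shadowing for tent maps. The standard results on which we rely are stated in the Appendix as (Q1)--(Q7).

\section{Reservoir Computing Model}
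\label{sec:model}
We use the architecture of \citet{abbajee2026}. A reservoir with inputs $x_t\in\RR^{d_x}$ and states $r_t\in\RR^{d_r}$ is given by
\[
r_t=F(r_{t-1},x_t)=\tanh(\Wr r_{t-1}+\Wi x_t+\beta 1_{d_r}),\qquad G(r)=F(r,\Wo r).
\]
Here $\Wr$ is the symmetric weighted adjacency matrix of a graph without loops, $\norm{\Wr}_2=\rho\in(0,1)$, the entries of $\Wi$ lie in $[-\sigma,\sigma]$, and $|\beta|<1$. The weights are deterministic except in Section \ref{sec:training}.

\subsection{Periodic Driving and Reservoir Cycles}
The map $F(\cdot,x)$ is a contraction. Hence every $n$-periodic sequence $y=(y_k)_{k\in\mathbb Z}$ has a unique $n$-periodic response $R_k(y)=F(R_{k-1}(y),y_k)$, and this response is continuous in $y$. We write $\norm y_\infty=\max_k\norm{y_k}$ and identify a periodic point $p_0$ of $f$ with its orbit $p=(p_k)_{k\in\mathbb Z}$.

\begin{definition}[Cycles and reproduction]
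An $n$-periodic sequence $y$ is an \emph{$n$-cycle} of the reservoir if $y_k=\Wo G^k(\tilde r)$ for some $\tilde r\in\Fix(G^n)$ and all $k\ge0$. An orbit $p\in\Fix(f^n)$ is \emph{reproduced within $\delta$} if some $n$-cycle $y$ satisfies $\norm{y-p}_\infty\le\delta$.
\end{definition}

Taking $\tilde r=R_{-1}(y)$ shows that $y$ is a cycle exactly when $y_{k+1}=\Wo R_k(y)$ for all $k$.

\subsection{Realizable Readouts}
Our lower bounds use the following construction.

\begin{lemma}[Realization]
\label{lem:real}
Let $K\subset\RR^{d_x}$ be compact, let $g_0,g_1:K\to\RR^{d_x}$ be continuous, and let $\xi>0$. There is a reservoir with
\[
\norm{\Wo F(F(r,x'),x)-g_0(x)-g_1(x')}\le\xi\qquad(x,x'\in K,\ r\in[-1,1]^{d_r}).
\]
\end{lemma}

\begin{proof}
Choose $\beta$ outside the countable set of zeros of $\tanh$ and its derivatives. An isolated neuron computes $\tanh(w\cdot x+\beta)$. Differentiating in $w$ at $0$, as in \citet{leshno1993}, shows that the closed span of these functions contains every monomial, and so equals $C(K)$.

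Next, join a neuron with input weights $w$ to a neuron with input weights $0$ by an edge of small weight $v$. The state of the second neuron is
\[
\tanh\beta+v\tanh'(\beta)\tanh(w\cdot x'+\beta)+O(v^2).
\]
Subtracting the state of an isolated neuron with $w=0$ and dividing by $v\tanh'(\beta)$ gives $\tanh(w\cdot x'+\beta)+O(v)$. Finitely many isolated neurons and pairs therefore approximate $g_0(x)+g_1(x')$. One further pair, with edge weight $\rho$ and readout weights $0$, gives $\norm{\Wr}_2=\rho$.
\end{proof}

\section{Theoretical Framework}
\label{sec:theory}

\subsection{Setup and Standing Assumptions}
\begin{itemize}
\item \textbf{Domain.} $K\subset\RR^{d_x}$ is a compact convex set.
\item \textbf{True map.} $f$ is $C^2$ near $K$. On $K$, $f$ is $L$-Lipschitz and $Df$ is $M$-Lipschitz, with $M>0$.
\item \textbf{Constants.} $C\ge1$ may change from line to line. It depends on $f$, $K$ and fixed exponents, but not on $n$, $\eps$ or the orbit.
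\end{itemize}

\begin{definition}[Faithful reservoir]
\label{def:faithful}
Let $\zeta_k(y)=\Wo R_k(y)-f(y_k)$ be the one-step error under the periodic input $y$. For $\eps>0$, the reservoir is \emph{$\eps$-faithful} if $\norm{\zeta(y)}_\infty\le\eps$ for every periodic sequence $y$ in $K$ such that $\norm{y_{k+1}-f(y_k)}\le\eps$ for all $k$.
\end{definition}

In the notation of \citet{abbajee2026}, this is the condition $\eps_1(\mathcal P)\le\eps$, where $\mathcal P$ consists of the pairs $(y_k,R_k(y))$ generated by periodic $\eps$-pseudo-orbits. No bound on $d_r$, on $\norm{\Wo}_2$ or on any derivative of $G$ is assumed. A sufficient condition is
\begin{equation}
\label{eq:gain}
\norm{\zeta(y)}_\infty\le\eps_0+g\max_k\norm{y_{k+1}-f(y_k)}
\end{equation}
for all periodic $y$ in $K$, with a gain $g<1$; one then takes $\eps=\eps_0/(1-g)$. The next result shows that some hypothesis of this kind is needed, and that $g=1$ is not enough.

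\begin{proposition}[Accuracy over $n$ steps does not give cycles]
\label{prop:counter}
For every $n\ge1$ and $\eps>0$ there is a reservoir with the following properties.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item After it has been driven by two or more points of any true orbit in $K$, its first $n$ autonomous steps have one-step errors at most $\eps$, as long as the outputs stay in $K$.
\item It satisfies \eqref{eq:gain} with $g=1$ and $\eps_0=\eps/n$.
\item It has no cycle in $K$, of any period.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi=\eps/(3n)$ and let $v$ be a unit vector. Apply Lemma \ref{lem:real} with $g_0(x)=f(x)+x+2\xi v$ and $g_1=-f$. When the last two inputs lie in $K$,
\[
\norm{(\Wo r_t-f(x_t))-(x_t-f(x_{t-1}))-2\xi v}\le\xi.
\]
This gives (ii). In autonomous operation $x_{t+1}=\Wo r_t$, so $\norm{x_{t+1}-f(x_t)}$ grows by at most $3\xi$ per step, starting from $0$. This gives (i). Finally, $v\cdot(x_{t+1}-f(x_t))$ grows by at least $\xi$ per step, which is impossible along a cycle.
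\end{proof}

\subsection{From Periodic Orbits of the Map to Cycles of the Reservoir}

\begin{definition}[Condition number]
For $p\in\Fix(f^n)$, let $\mathcal L_p$ act on $n$-periodic sequences by $(\mathcal L_pu)_k=u_{k+1}-Df(p_k)u_k$. It is invertible exactly when $p$ is nondegenerate, that is, when $1$ is not an eigenvalue of $Df^n(p_0)$. In that case $\Gamma(p)$ is the operator norm of $\mathcal L_p^{-1}$ for $\norm\cdot_\infty$. Otherwise $\Gamma(p)=\infty$.
\end{definition}

\begin{theorem}[Existence of reservoir cycles]
\label{thm:converse}
Let $p\in\Fix(f^n)$ and $\Gamma=\Gamma(p)$. Suppose that $4M\Gamma^2\eps\le1$ and that the closed balls of radius $2\Gamma\eps$ about the points $p_k$ lie in $K$.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Existence.} Every $\eps$-faithful reservoir reproduces $p$ within $2\Gamma\eps$.
\item \textbf{Distinctness.} Distinct points of $\Fix(f^n)$ that satisfy these hypotheses give distinct cycles. If $p$ has prime period $n$, so does its cycle.
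\item \textbf{Optimality.} If $p$ has prime period $n$ and $\eps$ is sufficiently small, some $\eps$-faithful reservoir does not reproduce $p$ within $\Gamma\eps/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y=p+u$ in $K$, put $Q(u)_k=f(y_k)-f(p_k)-Df(p_k)u_k$. Then
\begin{equation}
\label{eq:defect}
y_{k+1}-f(y_k)=(\mathcal L_pu-Q(u))_k,\qquad \norm{Q(u)}_\infty\le\tfrac12M\norm u_\infty^2.
\end{equation}

(i) Let $\Pi$ be the radial retraction of $\RR^{d_x}$ onto the ball of radius $\eps$, applied to each term of a sequence. On the ball $\norm u_\infty\le2\Gamma\eps$, the continuous map
\[
u\mapsto\mathcal L_p^{-1}\big(Q(u)+\Pi\zeta(p+u)\big)
\]
has norm at most $\Gamma(2M\Gamma^2\eps^2+\eps)\le\frac32\Gamma\eps$. By Brouwer's theorem it has a fixed point $u$. For $y=p+u$, \eqref{eq:defect} gives $y_{k+1}-f(y_k)=\Pi\zeta_k(y)$, so $y$ is an $\eps$-pseudo-orbit. Faithfulness now gives $\Pi\zeta(y)=\zeta(y)$, and therefore $y_{k+1}=\Wo R_k(y)$.

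(ii) Let $p'\ne p$ be another such orbit, with $\Gamma(p')\le\Gamma$ after exchanging roles if necessary. Then $u=p'-p$ satisfies $u=\mathcal L_p^{-1}Q(u)$, so $\norm u_\infty\ge2/(M\Gamma)\ge8\Gamma\eps$. The two cycles are thus at least $4\Gamma\eps$ apart. Applying this to the shifts of $p$ gives the claim on prime periods.

(iii) Choose $v$ with $\norm v_\infty=1$ and $\norm{\mathcal L_p^{-1}v}_\infty=\Gamma$. Choose a continuous $\psi$ with $\norm\psi\le1$ that equals $v_k$ near $p_k$ for each $k$. By Lemma \ref{lem:real}, some reservoir realizes $f+(\eps-\eps^2)\psi$ within $\eps^2$, and it is $\eps$-faithful. If $p+u$ were a cycle with $\norm u_\infty\le\Gamma\eps/2$, then \eqref{eq:defect} would give $\mathcal L_pu=\eps v+O(\eps^2)$. Hence $\norm u_\infty=\Gamma\eps+O(\eps^2)$, a contradiction for small $\eps$.
\end{proof}

\begin{remark}[Why expansion helps]
In dimension one, $\mathcal L_pu=v$ can be solved backwards. If $|Df^n(p_0)|>1$, iterating $u_k=(u_{k+1}-v_k)/f'(p_k)$ gives
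\begin{equation}
\label{eq:green}
u_k=-\sum_{j\ge1}\frac{v_{k+j-1}}{Df^j(p_k)},\qquad\text{so}\qquad \Gamma(p)\le\max_k\sum_{j\ge1}\frac1{|Df^j(p_k)|}.
\end{equation}
The expansion that makes $B_L(n)$ large therefore makes $\Gamma$ small. The difficulty is that long orbits pass close to critical points.
\end{remark}

\subsection{Polynomial Control for Analytic Interval Maps}
\label{sec:poly}
Let $d_x=1$, let $f$ be real analytic near $K$, and let $I\subset\operatorname{int}K$ be a compact interval with $f(I)\subset I$. Assume that $f|_I$ has topological entropy $h>0$. Put $s=e^h$, so that $1<s\le L$, and $P_n=\Fix(f^n)\cap I$. A \emph{lap} is a maximal interval of monotonicity, and $\lap(f^n|J)$ is the number of laps of $f^n$ on an interval $J$.

By (Q1) and (Q2), there are integers $d\ge0$ and $q\ge1$ such that
\begin{equation}
\label{eq:counts}
\lap(f^n|I)\le Cn^ds^n\quad(n\ge1),\qquad \#P_n\ge C^{-1}s^n\quad(n\text{ a large multiple of }q).
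\end{equation}
For the second bound, let $\pi$ be the semiconjugacy to the map $T$ of (Q1). The fibre of $\pi$ over a fixed point of $T^n$ is a compact interval that $f^n$ maps into itself, so it meets $P_n$.

By (Q3), only finitely many periodic points are not repelling. Two consecutive fixed points in a lap of $f^n$ cannot both be repelling. Hence, for every interval $J\subset I$,
\begin{equation}
\label{eq:perlap}
\#(P_n\cap J)\le C\lap(f^n|J).
\end{equation}

\begin{lemma}[Laps on short intervals]
\label{lem:laps}
Let $0<\alpha<h/\ln L$. For every interval $J\subset I$ and $n\ge1$,
\[
\lap(f^n|J)\le Cn^ds^n\big(|J|^\alpha+L^{-\alpha n}\big).
\]
\end{lemma}

\begin{proof}
Choose $k_0$ with $2^{1/k_0}\le sL^{-\alpha}$. Choose $w>0$ so that $f^{k_0}$ has at most two laps on each subinterval of $I$ of length at most $w$. If $|J|>w$, use \eqref{eq:counts}. Otherwise let $k\le n$ be the largest integer with $L^k|J|\le w$. The intervals $J,\dots,f^kJ$ have length at most $w$, so $\lap(f^k|J)\le2^{\lceil k/k_0\rceil}\le2s^kL^{-\alpha k}$. Thus
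\[
\lap(f^n|J)\le\lap(f^k|J)\lap(f^{n-k}|I)\le Cn^ds^nL^{-\alpha k}.
\]
Either $k=n$ or $L^{-k}<L|J|/w$, which proves the bound.
\end{proof}

\begin{theorem}[Polynomial error bound]
\label{thm:poly}
Let $f$ be any analytic interval map of positive entropy as above.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Ill-conditioned orbits are rare.} For $0<\alpha<h/\ln L$, $n\ge1$ and $1\le t\le s^{n/5}$,
\[
\#\{p\in P_n:\Gamma(p)>t\}\le Cn^{d+1}t^{-\alpha}s^n.
\]
\item \textbf{Almost all orbits are reproduced.} Let $A>(d+1)\ln L/h$. There are sets $P_n'\subset P_n$, with $\#P_n'/\#P_n\to1$ as $n\to\infty$ through multiples of $q$, such that every $\eps$-faithful reservoir with $\eps\le C^{-1}n^{-2A}$ reproduces every $p\in P_n'$ within $2n^A\eps$. Distinct points give distinct cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\#P_n\le Cn^ds^n$, we may assume that $t$, and hence $n$, is large. Then $j_0=\lceil2\ln(2t)/h\rceil\le n/2$. For $1\le j\le j_0$ put
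\[
v_j=s^{j/2}/t,\qquad X_j=\{x\in I:|Df^j(x)|<v_j\}.
\]
Suppose that the orbit $p$ avoids every $X_j$. Then $|Df^{j_0}(p_k)|\ge2$ for all $k$, and summing \eqref{eq:green} in blocks of length $j_0$ gives
\begin{equation}
\label{eq:avoid}
\Gamma(p)\le2\sum_{j=1}^{j_0}v_j^{-1}\le Ct.
\end{equation}

We next cover $X_j$ by few intervals. Put $w=v_jL^{-j}$, and let $Z$ be the set of points of $I$ where $|f'|$ takes one of the values $we^{i/j}$, $i=0,1,2,\dots$. At most $Cj_0^2$ of these values lie in $[0,L]$. Each is taken a bounded number of times, because $f''$ has finitely many zeros in $I$. So $\#Z\le Cj_0^2$.

Cut every lap of $f^j$ at the points of $f^{-i}Z$, $0\le i<j$. Each $f^i$ is injective on the lap, so this gives at most $N_j=Cj_0^{d+3}s^j$ closed intervals in total. On each of them, every factor $|f'\circ f^i|$ is either at most $w$ throughout or varies by a ratio of at most $e^{1/j}$. Hence $|Df^j|$ is either at most $v_j$ throughout or varies by a ratio of at most $e$. The intervals $J$ that meet $X_j$ therefore satisfy $|Df^j|\le ev_j$ on $J$, and
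\[
\sum_J|f^jJ|\le ev_j|I|.
\]

Since $f^j$ is monotone on $J$, we have $\lap(f^n|J)=\lap(f^{n-j}|f^jJ)$. By \eqref{eq:perlap}, Lemma \ref{lem:laps} and H\"older's inequality,
\[
\#(P_n\cap X_j)\le Cn^ds^{n-j}\big(N_j^{1-\alpha}v_j^\alpha+N_jL^{-\alpha n/2}\big)\le Cj_0^{d+3}n^ds^nt^{-\alpha},
\]
where we used $L^{n/2}\ge s^{j_0}\ge t$. Now sum over $j$ and over the $n$ times at which an orbit can visit $X_j$. This shows that \eqref{eq:avoid} fails for at most $C(\ln t)^{d+4}n^{d+1}s^nt^{-\alpha}$ points. Starting from a slightly larger $\alpha$ absorbs the logarithm, and rescaling $t$ absorbs the constant in \eqref{eq:avoid}.

(ii) Let $P_n'=\{p\in P_n:\Gamma(p)\le n^A\}$ and choose $\alpha<h/\ln L$ with $\alpha A>d+1$. Part (i) and \eqref{eq:counts} give the proportion, and Theorem \ref{thm:converse} gives the cycles.
\end{proof}

\section{The Logistic Map}
\label{sec:logistic}

\subsection{Parameters and Preliminary Estimates}
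Let $f(x)=ax(1-x)$ with $3.5<a<4$. Put $c=1/2$, $c_i=f^i(c)$ and $\Lambda_k=|Df^k(c_1)|$. The interval $I=[c_2,c_1]$ is invariant and contains every periodic point except $0$. Fix a compact interval $K\subset(0,1)$ with $I$ in its interior. A \emph{tent map} of slope $s$ is $T(x)=1-s|x|$ on $[1-s,1]$.

\begin{corollary}[An explicit exponent]
\label{cor:explicit}
If $h>\frac12\ln2$, then \eqref{eq:counts} holds with $d=0$ and $q=1$. For every $a\in[1+\sqrt8,4)$, including $a=3.91$, Theorem \ref{thm:poly}(ii) holds with $A=3$.
\end{corollary}

\begin{proof}
The map $T$ of (Q1) is the tent map of slope $s>\sqrt2$, so $q=1$. By (Q2), $\#T^{-i}(y)=s^i\mathcal T^i1(y)\le Cs^i$ for almost every $y$. Each preimage of $0$ continues to a preimage of all small positive $y$ or of all small negative $y$. Hence $\#T^{-i}(0)\le Cs^i$.

A point $x\in I$ with $f^kx=c$ is determined by the sides of $c$ on which $x,\dots,f^{k-1}x$ lie. Let $i\le k$ be the first time with $T^i\pi x=0$. The point $\pi x$ determines the side of $f^jx$ unless $T^j\pi x=0$, and this cannot occur at consecutive times. So there are at most $\sum_{i\le k}Cs^i2^{\lceil(k-i)/2\rceil}\le Cs^k$ such points. Summing over $k<n$ gives $d=0$.

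For $a\ge1+\sqrt8$ there is an orbit of period three, so $h\ge\ln\frac{1+\sqrt5}2>0.48$ \citep{block1980}. With $L=4$ we obtain $\ln L/h<3$.
\end{proof}

\begin{definition}[Stochastic parameters]
\label{def:stoch}
We call $a$ \emph{stochastic} if the following hold.
\begin{enumerate}\renewcommand{\labelenumi}{(S\arabic{enumi})}
\item The limit $\lambda=\lim_kk^{-1}\ln\Lambda_k$ exists and is positive.
\item There are $m\ge1$ and a compact interval $J$ with $c\in\operatorname{int}J$ and $f^mJ=J$, such that $J,\dots,f^{m-1}J$ have disjoint interiors. The map $f^m|_J$ is conjugate, by a homeomorphism $\pi$, to a tent map of slope greater than $\sqrt2$, and its critical orbit is dense in $J$.
\item The orbit of Lebesgue almost every point of $I$ equidistributes to an absolutely continuous probability measure with Lyapunov exponent $\lambda$.
\end{enumerate}
A stochastic parameter is \emph{mixing} if $m=1$. In that case $J=I$ and the slope is $s=e^h$.
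\end{definition}

By (Q4), almost every parameter is hyperbolic or stochastic, and the mixing ones have positive measure.

Let $a$ be stochastic, and let $\Delta(p)=\min_k|p_k-c|$. This number is positive for every periodic orbit, since $c$ is not periodic. We claim that
\begin{equation}
\label{eq:GD}
C^{-1}\le\Gamma(p)\Delta(p)\le C\qquad(p\in P_n,\ n\ge1).
\end{equation}
By (Q5), $p$ is repelling, and the upper bound follows from (Q5) and \eqref{eq:green}. For the lower bound, let $p_k$ be closest to $c$ and let $v$ be the indicator of $k+n\mathbb Z$. Then \eqref{eq:green} gives $|u_k|^{-1}=|f'(p_k)|\,|1-1/Df^n(p_k)|\le4a\Delta(p)$.

There is also $H\ge1$ such that, for every interval $W\subset J$,
\begin{equation}
\label{eq:holder}
|\pi W|\ge C^{-1}|W|^H.
\end{equation}
Indeed, by (Q6) we have $|f^{mj}W|>w$ for $j=\lfloor\ln(1/|W|)/\lambda_1\rfloor+1$. Since $\pi$ is a homeomorphism and tent maps are $2$-Lipschitz, $2^j|\pi W|\ge|\pi f^{mj}W|\ge C^{-1}$.

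The next lemma is the usual binding estimate for orbits that start near the critical point.

\begin{lemma}[Following the critical orbit]
\label{lem:bind}
Assume (S1), fix $\eta>0$, and put $b_k=e^{-(\lambda+\eta)k/2}$. The following hold for all large $k$.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $|\xi_i-c_i|\le2e^{-\eta k/2}$ for $1\le i\le j$, where $j\le k$, then $\Lambda_j/2\le\prod_{i=1}^j|f'(\xi_i)|\le2\Lambda_j$.
\item If $|x-c|\le b_k$, then $|f^ix-c_i|\le e^{-\eta k/2}$ for $1\le i\le k+1$. The map $f^{k+1}$ is monotone on each half of $[c-b_k,c+b_k]$, and the image has length at least $e^{-2\eta k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (S1), $2a|c_i-c|=\Lambda_i/\Lambda_{i-1}=e^{o(i)}$. Hence $|c_i-c|\ge e^{-\eta k/4}$ for $1\le i\le k$ when $k$ is large. The ratio $f'(\xi_i)/f'(c_i)=(\xi_i-c)/(c_i-c)$ then differs from $1$ by at most $2e^{-\eta k/4}$, which gives (i).

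For (ii), write $|f^{j+1}x-c_{j+1}|=a|x-c|^2\prod_{i=1}^j|f'(\xi_i)|$, with $\xi_i$ between $f^ix$ and $c_i$. By induction on $j\le k$ and (i), this is at most $8b_k^2\max_{j\le k}\Lambda_j\le e^{-\eta k/2}$. In particular $f^ix\ne c$ for $1\le i\le k$, which gives monotonicity. The image has length at least $ab_k^2\Lambda_k/2\ge e^{-2\eta k}$.
\end{proof}

\subsection{The Sharp Period Horizon}

\begin{lemma}[Closest approach to the critical point]
\label{lem:closest}
Let $a$ be stochastic and mixing, and let $\eta'>0$. The proportion of $p\in P_n$ with
\[
n^{-\lambda/(2h)-\eta'}\le\Delta(p)\le n^{-\lambda/(2h)+\eta'}
\]
tends to $1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By Corollary \ref{cor:explicit}, $\#P_n\ge C^{-1}s^n$ for large $n$. We apply Lemma \ref{lem:bind} with a small $\eta$ and two choices of $k$. For both choices, $\lim_n\ln b_k/\ln n$ tends to $-\lambda/(2h)$ as $\eta\to0$.

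\emph{Lower bound.} Let $k=\lceil(1+\eta)\ln n/h\rceil$. By Lemma \ref{lem:bind}(ii) and \eqref{eq:perlap}, the interval $[c-b_k,c+b_k]$ contains at most $C\lap(f^{n-k}|I)\le Cs^{n-k}$ points of $P_n$. Thus at most $Cns^{n-k}\le Cn^{-\eta}s^n$ points have $\Delta(p)\le b_k$.

\emph{Upper bound.} Let $k=\lfloor(1-\eta)\ln n/(h+2H\eta)\rfloor$, and let $W$ be either half of $[c-b_k,c+b_k]$. By Lemma \ref{lem:bind}(ii) and \eqref{eq:holder},
\[
|\pi W|=s^{-k-1}|\pi f^{k+1}W|\ge C^{-1}n^{-1+\eta}\eqqcolon\mu.
\]
If $\Delta(p)>b_k$, the $T$-orbit of $\pi p_0$ therefore stays at distance at least $\mu$ from $0$. Put $U=(-\mu/2,\mu/2)$ and
\[
Y=\{x\in[1-s,1]:T^ix\notin U\text{ for }0\le i<n\}.
\]
Each such $\pi p_0$ is an endpoint of an interval of length $\mu s^{-n}/2$ in $Y$, on which $T^n$ is affine with slope $\pm s^n$. These intervals have disjoint interiors, since otherwise one such affine map would have two fixed points. So the number of these $p$ is at most $2\mu^{-1}s^n|Y|$.

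To bound $|Y|$, use (Q2). Let $l=\lceil\ln^2n\rceil$ and $j=\lfloor n/l\rfloor$, and define operators on $BV$ by
\[
Sg=\mathcal T^l(1_{U^c}\,g),\qquad S_0g=\varphi\int_{U^c}g.
\]
Then $|Y|\le\int S^j1$ and $\norm{S-S_0}\le C\vartheta^l$. For $i\ge1$ we have $S_0^i=z^{i-1}S_0$, where $z=\int_{U^c}\varphi$ lies in $[\frac12,1-\mu\inf\varphi]$ for large $n$. Hence $\norm{S_0^i}\le C_1z^i$ for all $i\ge0$, with $C_1$ independent of $n$. Expanding the $j$-th power of $S_0+(S-S_0)$ gives
\[
\norm{S^j}\le C_1(z+C_1C\vartheta^l)^j\le C_1\exp\big(-C^{-1}n^\eta/\ln^2n\big)
\]
for large $n$. Therefore $\mu^{-1}|Y|\to0$.
\end{proof}

\begin{theorem}[Sharp period horizon]
\label{thm:horizon}
Let $a$ be stochastic and mixing, and let $\eta>0$ and $0<\theta<1$. Let $\Phi_n(\eps)$ be the infimum, over all $\eps$-faithful reservoirs, of the proportion of $P_n$ that is reproduced within $\eps^\theta$. Put
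\[
\kappa=\frac h\lambda\min\{1,\,2-2\theta\}.
\]
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Error factor.} The proportion of $p\in P_n$ with $n^{\lambda/(2h)-\eta}\le\Gamma(p)\le n^{\lambda/(2h)+\eta}$ tends to $1$ as $n\to\infty$.
\item \textbf{Below the horizon.} As $\eps\to0$, $\Phi_n(\eps)\to1$ uniformly for $n\le\eps^{-\kappa+\eta}$.
\item \textbf{Beyond the horizon.} As $\eps\to0$, $\Phi_n(\eps)\to0$ uniformly for $n\ge\eps^{-\kappa-\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{lem:closest} combined with \eqref{eq:GD}. For the other parts, put $\chi=\min\{1/2,1-\theta\}$, so that $\kappa\lambda/(2h)=\chi$.

(ii) Choose $\eta'>0$ so small that $n\le\eps^{-\kappa+\eta}$ implies $n^{\lambda/(2h)+\eta'}\le\eps^{-\chi+\eta'}$. If $\Gamma(p)\le\eps^{-\chi+\eta'}$ and $\eps$ is small, Theorem \ref{thm:converse} applies and $2\Gamma(p)\eps\le\eps^\theta$. By (i), this covers a proportion of $P_n$ as close to $1$ as desired once $n\ge n_0$, with $n_0$ independent of $\eps$. For small $\eps$ it also covers each of the finitely many orbits with $n<n_0$.

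(iii) Choose $i_0$ with $\sum_{i>i_0}\Lambda_i^{-1}\le1/8$. Fix a continuous $\psi:K\to[0,1]$ that equals $1$ near $c$ and $0$ near $c_1,\dots,c_{i_0}$. By Lemma \ref{lem:real}, there is a reservoir with
\begin{equation}
\label{eq:bad}
|\zeta_i(y)+\tfrac12\eps\psi(y_i)|\le\eps^2
\end{equation}
for all periodic $y$ in $K$. It is $\eps$-faithful for $\eps\le1/2$.

By Lemma \ref{lem:closest}, there is $\eta'>0$ such that the proportion of $p\in P_n$ with $\Delta(p)\le\eps^{\chi+\eta'}$ tends to $1$, uniformly for $n\ge\eps^{-\kappa-\eta}$. We show that, for small $\eps$, this reservoir reproduces none of them. Suppose that $y=p+u$ is a cycle with $\norm u_\infty\le\eps^\theta$, and shift time so that $|p_0-c|=\Delta=\Delta(p)$. All estimates below are uniform in $p$ and $y$.

First, $y$ lies in $K$ and $\psi(y_0)=1$. By the choice of $\chi$,
\[
f(y_0)-f(p_0)=a\big(\Delta^2-|y_0-c|^2\big)\le a\min\{\Delta^2,\,2\Delta\eps^\theta\}=o(\eps).
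\]
With \eqref{eq:bad}, this gives $u_1\le-\eps/3$.

Since $2\chi>1-\theta$, we can fix $\eta_1>0$ with
\[
\frac{2\chi\lambda}{\lambda+\eta_1}>1-\theta,\qquad \frac{\chi\eta_1}{\lambda+\eta_1}\le\theta.
\]
Apply Lemma \ref{lem:bind} with $\eta_1$ and $k=\lfloor2\chi\ln(1/\eps)/(\lambda+\eta_1)\rfloor$. These choices give
\[
\Delta\le b_k,\qquad \eps^\theta\le e^{-\eta_1k/2},\qquad \eps^{1-\theta}\Lambda_k\to\infty.
\]
For $1\le i\le k$, both $p_i$ and $y_i$ thus lie within $2e^{-\eta_1k/2}$ of $c_i$. In particular $\psi(y_i)=0$ for $1\le i\le i_0$.

We have $u_{i+1}=f'(\xi_i)u_i+\zeta_i(y)$ with $\xi_i=(p_i+y_i)/2$. The products $V_j=\prod_{i=1}^jf'(\xi_i)$ satisfy $|V_j|\ge\Lambda_j/2$ for $j\le k$. Hence
\[
|u_{k+1}|=|V_k|\,\Big|u_1+\sum_{i=1}^k\frac{\zeta_i(y)}{V_i}\Big|\ge\frac{\Lambda_k}2\Big(\frac\eps3-\frac\eps8-C\eps^2\Big)>\eps^\theta,
\]
a contradiction.
\end{proof}

\begin{remark}[Period horizon versus prediction horizon]
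The prediction horizon of \citet{abbajee2026} is $n_{\max}=\lambda^{-1}\ln(1/\eps)+O(1)$. For $\theta\le1/2$, the period horizon is therefore $\exp((h+o(1))n_{\max})$. The exponent $\lambda$ equals the entropy of the measure in (S3) \citep{ledrappier1981}, so $\lambda\le h$. Thus the error factor is at most $n^{1/2+o(1)}$, and this horizon is at least $\eps^{-1+o(1)}$.
\end{remark}

\subsection{All Orbits of All Periods}
Theorem \ref{thm:horizon}(iii) rules out a bound of the form $\eps^\theta$ that is valid for all periods. A bound that tends to zero with $\eps$ nevertheless exists. The reason is that an orbit passing very close to the turning point can be rerouted around it.

\begin{lemma}[Rerouting]
\label{lem:reroute}
Let $T$ be a tent map of slope $s>\sqrt2$. Suppose that the points $t_i=T^i(0)$, $i\ge1$, are dense in $[1-s,1]$ and that $|t_i|\ge e^{-o(i)}$. For every $\delta>0$ there is $\Delta_0>0$ with the following property: for all $n$ and all $x\in\Fix(T^n)$, some $x'\in\Fix(T^n)$ satisfies $\norm{x'-x}_\infty\le\delta$ and $\min_j|x'_j|\ge\Delta_0$.
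\end{lemma}

\begin{proof}
Density implies that $s<2$ and that $0$ is not periodic. Define signs $o_i$ by $T^i(u)=t_i+o_is^i|u|$ for small $u$. Call $i$ \emph{inward} if $o_it_i<0$.

\emph{Step 1: for every small $\eta_0>0$, some inward $i$ has $|t_i|\le\eta_0$.} Suppose not. Preimages of $0$ are dense because $s>1$, so $T^N(w)=0$ for some $w\in(0,\eta_0)$ and $N\ge1$. The map $T^N$ is affine near $w$. Choose $t_i$ slightly smaller than $w$. Then $i$ is not inward, so $o_i=1$ and $o_{i+N}=\sgn DT^N(w)$. But $t_{i+N}=DT^N(w)(t_i-w)$ has the opposite sign and is as small as we wish, a contradiction.

\emph{Step 2: a reflection.} Let $l$ be the first inward time with $|t_l|\le\eta_0$, and put $b=|t_l|s^{-l}$. As $\eta_0\to0$ we have $l\to\infty$. For small $\eta_0$, the hypothesis on $|t_i|$ therefore gives $|t_i|\ge b$ for $1\le i\le l$.

Moreover, $|t_i|\ge3s^ib$ for every inward $i<l$. If $l-i\ge4$, this follows from $|t_i|>|t_l|$ and $s^4>3$. If $l-i\le3$, its failure would give $|t_{l-i}|\le|t_l|+8|t_i|\le25\eta_0$, which is false for small $\eta_0$.

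By induction on $i$, the formula $T^i(u)=t_i+o_is^i|u|$ now holds for all $|u|\le2b$ and $1\le i\le l$. For these $u$,
\begin{equation}
\label{eq:reflect}
|T^i(u)|\ge b\quad(1\le i<l),\qquad |T^l(u)|=s^l\big|b-|u|\big|.
\end{equation}
In particular, $u$ and $2b-|u|$ have the same image under $T^{l+1}$.

\emph{Step 3: a pseudo-orbit.} Let $x\in\Fix(T^n)$, and call $k\in\mathbb Z$ \emph{close} if $|x_k|<b/2$. If no time is close, take $x'=x$. By \eqref{eq:reflect}, close times are more than $l$ apart. For each close $k$, replace $x_k,\dots,x_{k+l}$ by $u,T(u),\dots,T^l(u)$, where $u=2b-|x_k|$. The resulting sequence $z$ is $n$-periodic, and
\[
|z_j|\ge b/2,\qquad |z_j-x_j|\le2\eta_0.
\]
The jump $v_j=z_j-T(z_{j-1})$ vanishes unless $j$ is close, in which case $|v_j|=|z_j-x_j|\le2b$.

\emph{Step 4: a true orbit.} Define the $n$-periodic sequence
\[
e_j=\sum_{i\ge1}\frac{v_{j+i}}{T'(z_j)\cdots T'(z_{j+i-1})},\qquad\text{so that}\qquad z_{j+1}+e_{j+1}=T(z_j)+T'(z_j)e_j.
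\]
If $j+i$ is the first close time after $j$, then $|e_j|\le2bs^{-i}/(1-s^{-1})\le7bs^{-i}$. We claim that $|e_j|\le|z_j|/2$.

For $i\ge10$ this holds because $|e_j|\le b/4$. For $i\le9$ we have $|t_i|\le|x_{j+i}|+2^9|x_j|$ and $|x_{j+i}|\le\eta_0$. So for small $\eta_0$, both $|x_j|$ and $|z_j|$ exceed a positive constant independent of $\eta_0$, whereas $|e_j|\le7\eta_0$.

Thus $x'_j=z_j+e_j$ has the sign of $z_j$, and $x'$ is an $n$-periodic orbit of $x\mapsto1-s|x|$ on $\RR$. It satisfies $|x'_j|\ge b/4$ and $\norm{x'-x}_\infty\le9\eta_0$. The only periodic point of this map outside $[1-s,1]$ is $-1/(s-1)$, which is excluded for small $\eta_0$. Take $\eta_0\le\delta/9$ and $\Delta_0=b/4$.
\end{proof}

\begin{theorem}[The converse for all periods]
\label{thm:all}
Let $a$ be hyperbolic or stochastic; this covers Lebesgue almost every $a\in(3.5,4)$. For every $\delta>0$ there is $\eps_0>0$ such that every $\eps$-faithful reservoir with $\eps\le\eps_0$ reproduces every $p\in P_n$ within $\delta$, for every $n\ge1$.
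\end{theorem}

\begin{proof}
If $a$ is hyperbolic, all periodic orbits but the attracting one lie in a compact expanding set, so $\Gamma$ is bounded on them by \eqref{eq:green}. The attracting orbit is nondegenerate, and an $n$-cycle is also a cycle for every multiple of $n$. Theorem \ref{thm:converse} gives the claim.

Let $a$ be stochastic. By \eqref{eq:GD} and Theorem \ref{thm:converse}, it suffices to find $\Delta_1>0$, independent of $n$, such that each $p\in P_n$ is within $\delta/2$ of some $p'\in P_n$ with $\Delta(p')\ge\Delta_1$.

If $p$ avoids $\operatorname{int}J$, take $p'=p$. Otherwise shift time so that $p_0\in\operatorname{int}J$. By (S2), $m$ divides $n$. The tent map of (S2) satisfies the hypotheses of Lemma \ref{lem:reroute}, because \eqref{eq:holder} and (S1) give $|t_i|\ge C^{-1}|c_{mi}-c|^H=e^{o(i)}$. Apply the lemma to $\pi p_0\in\Fix(T^{n/m})$ and put $p_0'=\pi^{-1}x_0'$.

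The maps $f^i\circ\pi^{-1}$, $0\le i<m$, are uniformly continuous, so a small enough tolerance in the lemma gives $\norm{p'-p}_\infty\le\delta/2$. At multiples of $m$, the orbit $p'$ avoids the neighborhood $\pi^{-1}(-\Delta_0,\Delta_0)$ of $c$. At all other times it avoids $\operatorname{int}J$.
\end{proof}

\subsection{Reservoirs Trained on a Single Orbit}
\label{sec:training}
We finally show that training can produce faithful reservoirs. Fix $\sigma>0$, $\rho$ and $\beta\ne0$. As in \citet{abbajee2026}, the input weights $w_i$ are independent and uniform on $[-\sigma,\sigma]$, and the graph of $\Wr$ is an Erd\H{o}s--R\'enyi graph. Denote its mean degree by $\phi$. Drive the reservoir with an orbit $x_1,x_2,\dots$ of $f$ in $I$, and let $\Wo$ minimize
\begin{equation}
\label{eq:ridge}
\frac1N\sum_{t=1}^N|Wr_t-x_{t+1}|^2+\gamma|W|_*^2,\qquad |W|_*=\sqrt{d_r}\,\norm W_2.
\end{equation}

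\begin{corollary}[Trained reservoirs]
\label{cor:trained}
Let $a$ be stochastic. For almost every $x_1\in I$ and every $\eps>0$ there is $\gamma>0$ such that, for each fixed $\phi\in(0,\gamma]$, the trained reservoir is $\eps$-faithful with probability tending to $1$ as $d_r,N\to\infty$. In particular, for every $\delta>0$ and a suitable $\gamma$, it reproduces all periodic orbits in $I$ within $\delta$, with probability tending to $1$.
\end{corollary}

\begin{proof}
By (S3), the orbit equidistributes to an absolutely continuous measure $\nu$. Constants here may also depend on $\sigma$ and $\beta$. Put $g_W(x)=\sum_iW_i\tanh(w_ix+\beta)$. On a fixed complex neighborhood of $K$, $g_W$ is holomorphic and bounded by $C|W|_*$. Let $\omega$ be the exponent of (Q7) for this neighborhood and for a set of positive length on which the density of $\nu$ is bounded below. Fix an integer $k>3/\omega$, and put $\gamma=\xi^{2k+6}$ for a small $\xi>0$.

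With probability tending to $1$, at most $2\phi d_r$ neurons have a neighbor. By the Cauchy--Schwarz inequality, for all $W$, $r$ and $x$,
\begin{equation}
\label{eq:memory}
|WF(r,x)-g_W(x)|\le3\sqrt\gamma\,|W|_*.
\end{equation}

We compare $\Wo$ with a Monte Carlo readout, as in the theory of random features \citep{rahimi2008}. For $j=0,1,2$, choose a bounded $\psi_j$ supported in $[-\sigma,\sigma]$ whose moments of orders $0,\dots,k+1$ vanish, except that the $j$-th equals $1$. Taylor's theorem gives, on $K$,
\[
\xi^{-j-1}\int\psi_j(w/\xi)\tanh(wx+\beta)\,dw=\frac{\tanh^{(j)}(\beta)}{j!}x^j+O(\xi^k).
\]
The three coefficients are nonzero because $\beta\ne0$. Since $f$ is quadratic, there is a function $\Psi$ with $|\Psi|\le C\xi^{-3}$ and $\mathbb E[\Psi(w_1)\tanh(w_1x+\beta)]=f(x)+O(\xi^k)$ on $K$. Let $W^0_i=\Psi(w_i)/d_r$. Then $|W^0|_*\le C\xi^{-3}$. By the law of large numbers and equicontinuity, $\sup_K|g_{W^0}-f|\le C\xi^k$ with probability tending to $1$.

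By \eqref{eq:memory}, the minimum of \eqref{eq:ridge} is then at most $C\xi^{2k}$. Hence $|\Wo|_*\le C\xi^{-3}$, and $E=g_{\Wo}-f$ has mean square at most $C\xi^{2k}$ on the training points. For fixed $\xi$, the possible functions $E$ form a bounded equicontinuous family. So $\norm E_{L^2(\nu)}\le C\xi^k$ for large $N$, uniformly in $d_r$. Now (Q7) gives $\sup_K|E|\le C\xi^{k\omega-3}$. Using \eqref{eq:memory} again and taking $\xi$ small, we obtain $|\Wo F(r,x)-f(x)|\le\eps$ for all $r$ and all $x\in K$. The last claim follows from Theorem \ref{thm:all}.
\end{proof}

\section{Discussion and Conclusions}
The converse left open by \citet{abbajee2026} is false under accuracy over finitely many autonomous steps, and true for nondegenerate orbits when the reservoir is faithful. For analytic interval maps of positive entropy, almost all periodic orbits then correspond to exact cycles of $G$. Their error factor is polynomial in the period, and the range of periods is a power of $1/\eps$. For almost every mixing logistic map, both exponents are determined by $h/\lambda$. If the tolerance is fixed, no restriction on the period remains.

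These results have limits. They assert the existence of cycles, and say nothing about their uniqueness or multipliers. In Theorem \ref{thm:all}, different orbits may share a cycle, and no rate is given for $\eps_0$. Theorem \ref{thm:horizon}(iii) concerns the worst faithful reservoir, and a particular one may do better. We do not know whether the specific value $a=3.91$ is hyperbolic or stochastic, although Corollary \ref{cor:explicit} applies to it in any case. Corollary \ref{cor:trained} requires a ridge penalty and a graph in which most neurons are isolated; it does not cover unregularized least squares.

For the H\'enon map, Theorem \ref{thm:converse} applies to each nondegenerate orbit, but we have no bound on the proportion of ill-conditioned orbits. The orbit counts of \citet{liao2026} for surface diffeomorphisms may be a starting point for such a bound. Periodic points on a closed orbit of an exactly sampled flow are degenerate and would need a separate treatment.

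\appendix*
\section{Results Quoted from the Literature}

\noindent\textit{(Q1) Laps and constant slope} \citep{misiurewicz1980,milnor1988}. Let $f:I\to I$ be continuous and piecewise strictly monotone, with entropy $\ln s>0$. The series $\sum_n\lap(f^n|I)z^n$ has radius of convergence $1/s$ and extends meromorphically to the unit disc. Hence $\lap(f^n|I)\le Cn^ds^n$ for some $d$. There are a continuous piecewise linear interval map $T$ with slopes $\pm s$ and a continuous nondecreasing surjection $\pi$ with $\pi f=T\pi$. For the logistic map on $[c_2,c_1]$, $T$ is the tent map of slope $s$ and $\pi(c)=0$.

\medskip\noindent\textit{(Q2) Maps of constant slope} \citep{hofbauer1982,baladi1990}. For such a $T$, some iterate $T^q$ has an invariant interval on which it is topologically exact. A tent map of slope $s>\sqrt2$ is itself exact. If $T$ is exact, then $\#\Fix(T^n)\sim s^n$, and the operator $\mathcal Tg(y)=s^{-1}\sum_{Tx=y}g(x)$ satisfies
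\[
\Big\|\mathcal T^ng-\varphi\int g\Big\|_{BV}\le C\vartheta^n\norm g_{BV}.
\]
Here $\vartheta<1$, and $\varphi$ is a probability density of bounded variation with $\inf\varphi>0$.

\medskip\noindent\textit{(Q3) Nonrepelling orbits} \citep{martens1992,demelo1993}. For a smooth interval map with nonflat critical points, every periodic orbit of sufficiently large prime period has a multiplier of modulus greater than $1$. An analytic map of positive entropy has finitely many points of each period, and so finitely many periodic points that are not repelling in this sense.

\medskip\noindent\textit{(Q4) Almost every parameter} \citep{lyubich2002,avila2005a,avila2005b}. Almost every logistic map is of one of two kinds. Either it is hyperbolic: it has an attracting cycle, and the complement of its basin in $I$ is a compact expanding set. Or it is finitely renormalizable and has an absolutely continuous measure to which almost every orbit, and also the critical orbit, equidistributes; the limit in (S1) then exists, is positive, and equals the Lyapunov exponent of that measure. The last renormalization is conjugate on its core to a tent map of slope greater than $\sqrt2$, and the orbit of this core is the support of the measure \citep{demelo1993}. Thus (S1)--(S3) hold. The case $m=1$ has positive measure \citep{jakobson1981,young1992}.

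\medskip\noindent\textit{(Q5) Expansion} \citep{nowicki1993,nowicki1998}. If a logistic map satisfies the Collet--Eckmann condition $\liminf_kk^{-1}\ln\Lambda_k>0$, there is $\lambda_0>0$ such that
\[
|Df^j(x)|\ge C^{-1}e^{\lambda_0j}\min_{0\le i<j}|f'(f^ix)|\qquad(x\in I,\ j\ge1).
\]

\medskip\noindent\textit{(Q6) Shrinking of components} \citep{nowicki1998,rivera2020}. Let $g$ be a topologically exact smooth interval map with nonflat critical points that satisfies the Collet--Eckmann condition and has only repelling periodic orbits. There are $w,\lambda_1>0$ such that $|g^jW|\le w$ implies $|W|\le e^{-\lambda_1j}$, for all intervals $W$ and $j\ge1$. We use this for $g=f^m|_J$.

\medskip\noindent\textit{(Q7) Propagation of smallness} \citep{vessella1999}. Let $S$ be a subset of positive length of a compact interval $K$, and let $\Omega$ be a complex neighborhood of $K$. There are $C$ and $\omega\in(0,1)$ such that every holomorphic $E$ on $\Omega$ with $|E|\le B$ satisfies $\sup_K|E|\le C\norm E_{L^2(S)}^\omega B^{1-\omega}$.

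\end{document}
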